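# Polishing the Hilbert-Schmidt Independence Criterion: Fast Rates and the Optimality of the Laplace Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent component analysis (ICA) with the Hilbert-Schmidt Independence Criterion (HSIC) often ends with a "polishing" step, in which the kernel size is halved. We ask what is gained by continuing to shrink the kernel as the sample size $m$ grows. For source densities with jumps, we find the limit law of the estimated unmixing matrix over a wide range of kernel sizes, and show that it converges faster than $m^{-1/2}$. The best rate in this range is $m^{-3/4}$ for two sources, but only $m^{-2/3}$ for three or more. Shrinking just one of the two kernels in HSIC restores the rate $m^{-3/4}$ for any number of sources. In both settings that attain $m^{-3/4}$, the Laplace kernel is the unique optimal kernel, whatever the densities, and the Gaussian kernel multiplies the asymptotic variance by exactly $\sqrt{\pi/2}$.

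## 1 Introduction

Kernel measures of dependence can separate linear mixtures of independent signals without a model for their densities [2, 11]. Gretton *et al.* [11] do this by minimising the sum of HSIC over all pairs of outputs. Three details of their experiments prompt the present study. Each solution is refined by halving the kernel size. The Laplace kernel does at least as well as the Gaussian in every setting of the main benchmark. Finally, that benchmark contains discontinuous densities, which is one of the reasons given for leaving out the efficient ICA method of [7]. We ask how far the halving can usefully be continued when the densities are discontinuous, and which kernel should be used.

The existing theory of such estimators is at the rate $m^{-1/2}$. Chen and Bickel [6] obtain this rate for a characteristic function contrast, and Matteson and Tsay [16] for distance covariance. Martinoli *et al.* [15] recently found the limit law in the latter case. Shen *et al.* [19] analyse the Hessian of the HSIC contrast for a fixed smooth kernel. The choice of bandwidth has been studied for independence tests [1, 18] and for estimating the value of a contrast [3]. Contrasts designed for bounded sources exploit the endpoints of the support [17], and jumps permit the rate $m^{-1}$ in parametric models [14]. We know of no earlier result, however, in which a kernel dependence measure improves on $m^{-1/2}$, or in which a best kernel for ICA is identified.

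We assume that each source density has a jump, of unknown location and height, and prove the following for the kernel sizes $\sigma$ specified in Section 2.2.

- With two sources, the error is asymptotically normal and of order $m^{-3/4}$ at the best size $\sigma\asymp m^{-1/2}$.
- With three or more sources, the best size is $\sigma\asymp m^{-1/3}$, and the error is of order $m^{-2/3}$.
- If one kernel in each HSIC term is held fixed, the rate is $m^{-3/4}$ for any number of sources.
- In the first and third settings, a kernel $k$ with $k(0)=1$ affects the asymptotic covariance only through a change of size and the factor $\|k\|\,\|k'\|$, where the norms are those of $L^2(\mathbb R)$. This factor is at least one, with equality only for the Laplace kernel.

The closest precedent for the last point is due to van Eeden [9], who showed that the Laplace kernel, with bandwidth of order $m^{-1/2}$, is optimal for estimating a discontinuous density. That result balances bias against variance. Ours balances two variances, those of the linear and quadratic parts of a U-statistic. Retaining both parts is an idea also used for average derivative estimation in [5].

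In Section 2, we define the polished contrast. Section 3 describes its population version, and Section 4 its fluctuations. In Section 5, we derive the limit law and optimise over the size and shape of the kernel. Section 6 gives an example and discusses the scope of the results.

## 2 The Polished Contrast

### 2.1 Sources and Kernels

We say that a function *decays rapidly* if its product with every polynomial is bounded. We write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$, and $|\cdot|$ for Euclidean and Frobenius norms. Constants implied by $\lesssim$ and $\asymp$ do not depend on $m$ or $\sigma$.

**Sources.** We observe $m$ independent copies of $t=As$, where $A$ is an invertible $n\times n$ matrix and $n\ge2$ is fixed. The components $s_i$ are independent, with densities $p_i$. We assume that each $p_i$ is continuously differentiable outside a finite set, that its derivative there decays rapidly, and that it has at least one jump. Uniform and exponential densities qualify, and jumps inside the support are allowed. Put

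$$\Delta_i:=\sum_x\big(p_i(x+)-p_i(x-)\big)^2,\qquad \Delta_i^*:=\sum_x\big(p_i(x+)-p_i(x-)\big)^2\,\frac{p_i(x+)+p_i(x-)}2 .$$

Without loss of generality, the sources are centred, and scaled so that the rows of $A^{-1}$ have unit length. We write $s'$ for an independent copy of $s$.

**Kernels.** An even function $k\ge0$ with $k(0)=1$ is *admissible* if it is twice continuously differentiable on $[0,\infty)$, if $k,k',k''$ decay rapidly, and if its Fourier transform is strictly positive. Derivatives at zero are one-sided. Both the Gaussian kernel $e^{-x^2/2}$ and the Laplace kernel $e^{-|x|}$ are admissible. We write $\bar k:=\int k$.

**Unmixing matrices.** We search over the set $\mathcal V$ of matrices $V$ with unit rows and $|\det V|\ge d_0$, where $0<d_0<|\det A^{-1}|$. The outputs are $x=Vt=Bs$, with $B:=VA$ in the compact set $\mathcal B:=\mathcal VA$. Let $d(B)$ be the distance from $B$ to the signed permutation matrices. By the implicit function theorem, the off-diagonal entries $\theta=(B_{ij})_{i\ne j}$ are smooth coordinates on $\mathcal B$ near $I$, and $|B-I|\asymp|\theta|$ there.

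### 2.2 One-Sided and Two-Sided Polishing

**Definition 1 (Polished estimator).** *Let $k,l$ be admissible, and let $f(x):=k(x/\sigma)/(\sigma\bar k)$. Set $g:=f$ for two-sided polishing, and $g:=l$ for one-sided polishing. Writing $x_{ai}$ for output $i$ at observation $a$, define*

$$T(B):=m^{-2}\sum_{i\ne j}\mathbf{tr}\,K^{(i)}HL^{(j)}H,$$

*where $K^{(i)}_{ab}:=f(x_{ai}-x_{bi})$, $L^{(j)}_{ab}:=g(x_{aj}-x_{bj})$, $H:=I-m^{-1}\mathbf 1\mathbf 1^\top$, and the sum is over ordered pairs. The estimator $\hat V$ is any measurable minimiser of $T(VA)$ over $\mathcal V$.*

The contrast depends only on $V$ and the observations. Its two-sided version is that of [11], up to a constant factor. We distinguish three cases, and assume throughout that $\sigma\to0$ subject to the lower limit shown, for some $0<\varepsilon\le1/3$.

| Case | Polishing | Sources | Kernel size | $N$ | $\omega$ |
|---|---|---|---|---|---|
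| (a) | one-sided | $n\ge2$ | $\sigma\ge m^{-2/3+\varepsilon}$ | 1 | 1 |
| (b) | two-sided | $n=2$ | $\sigma\ge m^{-2/3+\varepsilon}$ | 2 | 1 |
| (c) | two-sided | $n\ge3$ | $\sigma\ge m^{-1/2+\varepsilon}$ | 2 | $\sigma$ |

The last two columns define notation that lets us treat the cases together. The estimation error and the gradient of $T$ will have respective orders

$$\rho:=\Big(\frac\sigma m+\frac1{m^2\sigma\omega}\Big)^{1/2},\qquad \eta:=\frac\rho\sigma .$$

Note that $(m\sigma)^{-1/2}\le\eta\lesssim m^{-\varepsilon}$. Thus the lower limits on $\sigma$ keep the kernel wider than the error.

## 3 Population Contrast

Let $J(B)$ be the sum of the population HSIC over ordered pairs of outputs, with kernels $f$ and $g$. Both $T$ and $J$ are unchanged by signed permutations of the outputs. Define

$$c_j:=\mathbf E[s_js_j'\,l(s_j-s_j')]\ \text{ in case (a)},\qquad c_j:=\int y^2p_j(y)^2\,dy\ \text{ in cases (b), (c)}.$$

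These constants are positive; in case (a) this is because $l$ has positive Fourier transform. The following lemma shows that the jumps give $J$ a curvature of order $1/\sigma$.

**Lemma 1 (Curvature).** *For small $\sigma$ and all $B\in\mathcal B$,*

$$J(B)\gtrsim\min\{d(B)^2/\sigma,\ d(B)\}. \tag{1}$$

*Moreover, as $\sigma\to0$ and $|B-I|/\sigma\to0$ with $B\in\mathcal B$,*

$$J(B)=(1+o(1))\,Q(\theta),\qquad Q(\theta):=\frac N{\sigma\bar k}\sum_{i\ne j}\Delta_ic_j\theta_{ij}^2. \tag{2}$$

The lemma is proved in Appendix A.1.

## 4 Deviation Bounds

A narrow kernel also amplifies the sampling error $R:=T-J$. We control $R$ through its gradient in all $n^2$ entries of $B$, which exists almost surely at each invertible $B$. No second derivative of $T$ is used, so the Laplace kernel is covered.

**Lemma 2 (Gradient bounds).** *Fix $q\ge2$. Uniformly over any compact set of invertible matrices,*

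$$\|\nabla R(B)\|_{L^q}\lesssim m^{4/q}\eta .$$

*If $\delta:=|B-I|\le\sigma$, then*

$$\|\nabla R(B)-\nabla R(I)\|_{L^q}\lesssim m^{4/q}\eta\,\big(\sqrt{\delta/\sigma}+\eta\big).$$

To give the law of the gradient at the solution, we need the centred kernels

$$\tilde g_j(y,y'):=g(y-y')-\mathbf Eg(y-s_j)-\mathbf Eg(y'-s_j)+\mathbf Eg(s_j-s_j').$$

Put $\gamma_j:=\operatorname{Var}\mathbf E[s_j'\,l(s_j-s_j')\mid s_j]$ in case (a), and $\gamma_j:=\operatorname{Var}(s_jp_j(s_j))$ otherwise. Also put

$$\Gamma_{ij}:=\begin{cases}\mathbf E\big[(s_j-s_j')^2\big(\sum_{r\ne i}\tilde g_r(s_r,s_r')\big)^2\big]&\text{in case (a)},\\[2pt] \mathbf E\big[(s_j-s_j')^2\big(p_j(s_j)+p_j(s_j')-\|p_j\|^2\big)^2\big]&\text{in case (b)},\\[2pt] 2\operatorname{Var}(s_j)\sum_{r\ne i,j}\|p_r\|^2&\text{in case (c)},\end{cases}$$

and

$$\alpha_{ij}:=\frac{\Delta_i^*\gamma_j}{\Delta_i^2c_j^2},\qquad \beta_{ij}:=\frac{\|p_i\|^2\,\Gamma_{ij}}{2\Delta_i^2c_j^2}.$$

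None of these constants depends on $k$ or $\sigma$, and all are positive. Indeed, $\gamma_j\ge c_j^2/\operatorname{Var}(s_j)$ by Cauchy-Schwarz. The sum over $r$ in case (a) is non-zero because its inner product with $s_js_j'$ is $c_j$, and the corresponding factor in case (b) has mean $\|p_j\|^2$. Finally, define

$$v_{ij}(k,\sigma):=\alpha_{ij}\|k\|^2\frac\sigma m+\beta_{ij}\frac{\|k'\|^2}{m^2\sigma}\times\begin{cases}1&\text{in cases (a), (b)},\\ \|k\|^2/(\bar k^2\sigma)&\text{in case (c)},\end{cases} \tag{3}$$

so that $v_{ij}\asymp\rho^2$.

**Lemma 3 (Gradient at the solution).** *Let $\zeta:=\nabla T(I)$. Then $\zeta_{ii}=o_P(\eta)$, and the variables*

$$\frac{\sigma\bar k\,\zeta_{ij}}{2N\Delta_ic_j\sqrt{v_{ij}}},\qquad i\ne j,$$

*converge jointly in law to independent standard normal variables.*

Lemmas 2 and 3 are proved in Appendices A.2 and A.3.

## 5 Accuracy of the Polished Estimator

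**Theorem 1 (Limit law).** *Choose the order and signs of the rows of $\hat V$ to bring $\hat VA$ closest to $I$, and let $\hat\theta_{ij}$ be the off-diagonal entries of $\hat VA$. In each of cases (a), (b) and (c), $|\hat V-A^{-1}|=O_P(\rho)$, and the variables*

$$\hat\theta_{ij}\big/\sqrt{v_{ij}(k,\sigma)},\qquad i\ne j,$$

*converge jointly in law to independent standard normal variables.*

*Proof.* After a signed permutation of its rows, each $B\in\mathcal B$ can be joined to $I$ by a path of length $O(d(B))$ within a fixed compact set of invertible matrices. We use a segment if $d(B)\le1/2$. Otherwise we make the determinant positive and use the polar decomposition. Integrating the first bound of Lemma 2 along this path gives

$$\|R(B)-R(I)\|_{L^q}\lesssim m^{4/q}\eta\,d(B).$$

Since $J$ is minimal at $I$, we have $\nabla R(I)=\zeta$. For $\delta=|B-I|\le\sigma$, the second bound therefore gives

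$$\|R(B)-R(I)-\langle\zeta,B-I\rangle\|_{L^q}\lesssim m^{4/q}\eta\delta\big(\sqrt{\delta/\sigma}+\eta\big).$$

Let $\xi:=\varepsilon/10$. Apply Markov's inequality, with $q$ large, at each point of a net of mesh $m^{-10}$ and polynomial cardinality. The functions concerned have Lipschitz constants at most $m^4$ with probability tending to one, since $\sigma^{-3}\le m^2$ and the sources have all moments. Hence, with probability tending to one,

$$|R(B)-R(I)|\le m^\xi\eta\,d(B)+m^{-5}\quad\text{for all }B\in\mathcal B, \tag{4}$$

$$\sup_{|B-I|\le m^{2\xi}\rho}|R(B)-R(I)-\langle\zeta,B-I\rangle|\lesssim m^{4\xi}\eta^{3/2}\rho+m^{-5}=o(\eta\rho). \tag{5}$$

The last step uses $\eta\lesssim m^{-\varepsilon}$ and $\eta\rho\ge1/m$.

The minimiser $\hat B=\hat VA$ satisfies $J(\hat B)\le|R(\hat B)-R(I)|$. Since $m^\xi\eta\to0$, (1) and (4) imply $d(\hat B)\lesssim m^\xi\rho$. Thus $\hat B$ lies in the ball of (5), whose radius is $o(\sigma)$.

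Write $\theta=\rho u$. By (2), (5) and $\zeta_{ii}=o_P(\eta)$, uniformly over the points of $\mathcal B$ in this ball,

$$\frac{T(B)-T(I)}{\eta\rho}=\sigma Q(u)+\sum_{i\ne j}\frac{\zeta_{ij}}\eta u_{ij}+o_P(1)\,(1+|u|^2).$$

Here $\sigma Q$ is a fixed positive definite form, and $\zeta/\eta=O_P(1)$. Comparison with $u=0$ shows that $\hat\theta/\rho=O_P(1)$. Comparison with the minimiser of the first two terms then gives

$$\hat\theta_{ij}=-\frac{\sigma\bar k\,\zeta_{ij}}{2N\Delta_ic_j}+o_P(\rho),$$

and Lemma 3 completes the proof. ∎

### 5.1 Choice of Kernel Size

Minimising (3) over $\sigma$ tells us when to stop polishing.

**Corollary 1 (Best rates).** *Among the sizes allowed in Section 2.2, the smallest order of the error in cases (a) and (b) is $m^{-3/4}$, attained exactly when $\sigma\asymp m^{-1/2}$. In case (c) it is $m^{-2/3}$, attained exactly when $\sigma\asymp m^{-1/3}$.*

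These choices require no knowledge of the jumps.

The loss in case (c) comes from summing over all pairs. Leaking source $j$ into output $i$ leaves that output independent of a third output $r$. The pair $(i,r)$ thus adds noise to $\zeta_{ij}$, but no curvature in $\theta_{ij}$. When both kernels are narrow, the variance of this noise has order $m^{-2}\sigma^{-4}$. Keeping one kernel fixed reduces it to $m^{-2}\sigma^{-3}$.

### 5.2 Choice of Kernel

Define

$$e(k):=\|k\|\,\|k'\|\ \text{ in cases (a), (b)},\qquad e(k):=\big(2\|k\|^3\|k'\|/\bar k\big)^{2/3}\ \text{ in case (c)}.$$

**Theorem 2 (Optimality of the Laplace kernel).** *Let $k_L(x):=e^{-|x|}$. For every admissible $k$, all sources as in Section 2.1, and all $i\ne j$,*

$$v_{ij}(k,\sigma)=e(k)\;v_{ij}\big(k_L,\ \sigma\|k\|^2/e(k)\big). \tag{6}$$

*In cases (a) and (b), $e(k)\ge1$, with equality if and only if $k(x)=e^{-c|x|}$ for some $c>0$. The Gaussian kernel has $e(k)=\sqrt{\pi/2}$. In case (c), the Gaussian kernel has $e(k)=\pi^{1/3}$, but the infimum of $e(k)$ is zero, so that no admissible kernel is optimal.*

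*Proof.* Identity (6) follows from (3), since $\|k_L\|=\|k_L'\|=1$ and $\bar k_L=2$. The lower bound is the classical inequality

$$1=k(0)^2=-2\int_0^\infty kk'\le\|k\|\,\|k'\|,$$

in which equality holds exactly when $k'=-ck$ on $(0,\infty)$. The Gaussian kernel has $\|k\|^2=\sqrt\pi$, $\|k'\|^2=\sqrt\pi/2$ and $\bar k=\sqrt{2\pi}$, which gives both stated values. Finally, for $0<c<1$ the admissible kernel $(1-c)e^{-|x|}+ce^{-c^2|x|}$ has $\|k\|\le2$, $\|k'\|\le1$ and $\bar k\ge2/c$. In case (c), its factor $e(k)$ tends to zero with $c$. ∎

Since (6) rescales the entire covariance matrix by one number, the ranking of kernels depends neither on the sources nor on how the entries of the error are weighted.

## 6 Example and Discussion

Let the sources be uniform on $[-1/2,1/2]$, and use two-sided polishing. Then $\Delta_i=2$, $\Delta_i^*=1$ and $c_j=\gamma_j=1/12$. For $n=2$ we have $\Gamma_{ij}=1/6$, so that $\alpha_{ij}=\beta_{ij}=3$. The Laplace kernel with $\sigma=m^{-1/2}$ gives

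$$m^{3/4}(\hat\theta_{12},\hat\theta_{21})\ \longrightarrow\ \mathcal N(0,6I),$$

whereas the best Gaussian kernel gives variance $6\sqrt{\pi/2}\approx7.52$. For $n\ge3$ we have $\beta_{ij}=3(n-2)$. The best Laplace size is then $((n-2)/(2m))^{1/3}$, with

$$v_{ij}=\frac92\Big(\frac{n-2}2\Big)^{1/3}m^{-4/3}.$$

It matters that the outputs are not forced to be empirically uncorrelated, as they are when ICA is carried out by whitening and rotation. Under that constraint, the sample covariance of $s_1$ and $s_2$ would be $O_P(d(\hat B))$, which rules out $d(\hat B)=o_P(m^{-1/2})$. This cost of whitening is well known [4].

Our results concern the global minimiser, for fixed $n$, when every source has a jump. They do not cover kernel sizes below the limits of Section 2.2. Optimality is among the admissible kernels in Definition 1, and the parametric rate $m^{-1}$ is not reached. Most densities in the benchmark of [11] are continuous, so Theorem 2 supports the preference for the Laplace kernel found there without accounting for the reported figures.

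## References

[1] S. Achard, *A quadratic measure of dependence*, arXiv:math/0609259, 2006.

[2] F. Bach and M. Jordan, *Kernel independent component analysis*, JMLR **3** (2002), 1–48.

[3] P. Barbedor, *Independent component analysis and estimation of a quadratic functional*, arXiv:math/0605794, 2006.

[4] J.-F. Cardoso, *On the performance of orthogonal source separation algorithms*, Proc. EUSIPCO, 1994.

[5] M. Cattaneo, R. Crump, and M. Jansson, *Small bandwidth asymptotics for density-weighted average derivatives*, Econometric Theory **30** (2014), 176–200.

[6] A. Chen and P. Bickel, *Consistent independent component analysis and prewhitening*, IEEE Trans. Signal Processing **53** (2005), 3625–3632.

[7] A. Chen and P. Bickel, *Efficient independent component analysis*, Ann. Statist. **34** (2006), 2825–2855.

[8] P. Comon, *Independent component analysis, a new concept?*, Signal Processing **36** (1994), 287–314.

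[9] C. van Eeden, *Mean integrated squared error of kernel estimators when the density and its derivative are not necessarily continuous*, Ann. Inst. Statist. Math. **37** (1985), 461–472.

[10] E. Giné, R. Latała, and J. Zinn, *Exponential and moment inequalities for U-statistics*, High Dimensional Probability II, Birkhäuser, 2000, pp. 13–38.

[11] A. Gretton, O. Bousquet, A. Smola, and B. Schölkopf, *Measuring statistical dependence with Hilbert-Schmidt norms*, ALT, 2005, pp. 63–77.

[12] P. Hall, *Central limit theorem for integrated square error of multivariate nonparametric density estimators*, J. Multivariate Anal. **14** (1984), 1–16.

[13] P. Hall and C. Heyde, *Martingale limit theory and its application*, Academic Press, 1980.

[14] I. Ibragimov and R. Has'minskii, *Statistical estimation: asymptotic theory*, Springer, 1981.

[15] M. Martinoli, D. Di Francesco, A. Moneta, and R. Seri, *Distance covariance for ICA-based identification: asymptotic theory and estimation*, arXiv:2612.18562, 2026.

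[16] D. Matteson and R. Tsay, *Independent component analysis via distance covariance*, JASA **112** (2017), 623–637.

[17] D.-T. Pham, *Blind separation of instantaneous mixture of sources based on order statistics*, IEEE Trans. Signal Processing **48** (2000), 363–375.

[18] M. Rosenblatt, *A quadratic measure of deviation of two-dimensional density estimates and a test of independence*, Ann. Statist. **3** (1975), 1–14.

[19] H. Shen, S. Jegelka, and A. Gretton, *Fast kernel-based independent component analysis*, IEEE Trans. Signal Processing **57** (2009), 3498–3511.

## A Proofs

We write $\langle x\rangle:=1+|x|$. The distributional derivative $dp_i$ consists of point masses at the jumps of $p_i$, plus a rapidly decaying function.

### A.1 Proof of Lemma 1

Let $\varphi_r$ be the characteristic function of $s_r$. By Fourier inversion, $J(B)=\sum_{i\ne j}\|D^B_{ij}\|_w^2$, where

$$D_{ij}^B(u,v):=\prod_r\varphi_r(uB_{ir}+vB_{jr})-\prod_r\varphi_r(uB_{ir})\prod_r\varphi_r(vB_{jr}),$$

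and $\|\cdot\|_w$ is the $L^2$ norm with weight $w(u,v):=\hat f(u)\hat g(v)/(4\pi^2)$. Since $k'$ and $l'$ have bounded variation, $w\lesssim\langle\sigma(u,v)\rangle^{-2}$. Since $p_r$, $xp_r$ and $x^2p_r$ have bounded variation, $\varphi_r$ and its first two derivatives are $O(\langle u\rangle^{-1})$.

Using $\varphi_r'(0)=0$, we find that the linear part of $D^B_{ij}$ at $B=I$ is

$$\dot D_{ij}:=\theta_{ij}\,u\varphi_i(u)\varphi_j'(v)+\theta_{ji}\,\varphi_i'(u)\,v\varphi_j(v). \tag{7}$$

For $B$ near $I$, put $u':=uB_{ii}+vB_{ji}$ and $v':=uB_{ij}+vB_{jj}$, so that $|(u',v')|\asymp|(u,v)|$. The first and second derivatives of $D_{ij}^B$ in $B$ are bounded by constant multiples of $\Lambda_B$ and $|(u,v)|\Lambda_B$ respectively, where

$$\Lambda_B:=\langle u\rangle^{-1}+\langle v\rangle^{-1}+\langle u'\rangle^{-1}+\langle v'\rangle^{-1}.$$

**The expansion (2).** Changing variables to $(u',v')$ where necessary gives $\|\Lambda_B\|_w^2\lesssim1/\sigma$. For $M\ge1$, the region $|(u,v)|>M/\sigma$ contributes $O(1/(\sigma M))$ to this integral. We use the first derivative bound on that region, and the second derivative bound elsewhere. With $\delta:=|B-I|$, this gives

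$$\|D_{ij}^B-\dot D_{ij}\|_w^2\lesssim\frac{\delta^2}\sigma\Big(\frac1M+\frac{M^2\delta^2}{\sigma^2}\Big),$$

which is $o(\delta^2/\sigma)$ for $M=(\sigma/\delta)^{2/3}$. Next,

$$\frac1{2\pi}\int u^2|\varphi_i|^2\hat f=\iint f(x-x')\,dp_i(x)\,dp_i(x')=\frac{\Delta_i}{\sigma\bar k}+O(1),$$

$$\frac1{2\pi}\int|\varphi_j'|^2\hat g=\mathbf E[s_js_j'g(s_j-s_j')]\to c_j .$$

These give the squared norm of the first term in (7). That of the second is obtained by exchanging $i$ and $j$ if $g=f$, and is $O(\delta^2)$ if $g=l$. The cross term is $O(\delta^2)$, because $\int(f*(xp_i))\,dp_i$ and $\int(g*(xp_j))\,dp_j$ are bounded. Summing over pairs proves (2).

**The lower bound (1).** For $1\le M\le1/\sigma$, the weight $w$ is bounded below on $[-M,M]\times[-1,1]$. On this rectangle, $|D_{ij}^B-\dot D_{ij}|\lesssim M\delta^2$, and the second term of (7) has squared integral $O(\delta^2)$.

Up to a factor of modulus one, $u\varphi_i(u)$ is the Fourier transform of $dp_i$. This is a finite trigonometric sum plus a function vanishing at infinity, so $\int_{-M}^Mu^2|\varphi_i|^2\sim2M\Delta_i$. For large $M$, therefore,

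$$J(B)\ge cM\delta^2-C\delta^2-CM^3\delta^4,$$

with constants $c,C>0$. Taking $M=\min\{1/\sigma,c'/\delta\}$, with $c'$ small, proves (1) when $d(B)\le\delta_0$ for some $\delta_0>0$.

Now let $d(B)\ge\delta_0$. Some column of $B$ has two non-zero entries, since otherwise invertibility and our normalisation would make $B$ a signed permutation. The Darmois-Skitovich theorem (see [8]) states that if two linear forms in independent variables are independent, then every variable entering both is Gaussian. No source is Gaussian, so some $D_{ij}^B$ is not identically zero. By continuity and compactness, the integral of $\sum_{i\ne j}|D_{ij}^B|^2$ over a suitable fixed square is bounded below, uniformly in these $B$. The weight $w$ is also bounded below on that square, which completes the proof. ∎

### A.2 Proof of Lemma 2

**Reduction to U-statistics.** Let $z_1,\dots,z_m$ be the source vectors, with density $p=\prod_ip_i$. Write $U[h]$ for the average of $h$ over tuples of distinct observations. For a linear form $X$, put $X_{ab}:=X(z_a)-X(z_b)$. Given two outputs $X,Y$, let $f_{ab}:=f(X_{ab})$ and $g_{ab}:=g(Y_{ab})$. Separating repeated indices shows that, apart from a term independent of $B$, this pair contributes to $T$ the amount

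$$C_2U[f_{12}g_{12}]-2C_3U[f_{12}g_{13}]+C_4U[f_{12}g_{34}]-\frac{m-1}{m^2}\big(g(0)U[f_{12}]+f(0)U[g_{12}]\big), \tag{8}$$

where $C_2,C_3,C_4=1+O(1/m)$. The last two coefficients are $O(1/(m\sigma))$. The same pair contributes $\mathbf E[f_{12}(g_{12}-2g_{13}+g_{34})]$ to $J$.

Each partial derivative of (8) is thus a bounded linear combination of statistics $U[h]$, with

$$h=f_1'(X_{12})\,Z_{12}\,\chi,\qquad \chi\in\{1,\ f_2(Y_{12}),\ f_2(Y_{13}),\ f_2(Y_{34})\}.$$

Here $X,Y$ are distinct outputs, $Z$ is a source coordinate, and $(f_1,f_2)$ is $(f,g)$ or $(g,f)$. Let $\lambda,\mu\in\{\sigma,1\}$ be the widths of $f_1,f_2$, where $f$ has width $\sigma$ and $l$ has width 1.

Call $E_\lambda(x):=\lambda^{-1}\langle x/\lambda\rangle^{-2}$ a *bump* of width $\lambda$. Away from zero, $f_1$, $\lambda f_1'$ and $\lambda^2f_1''$ are $O(E_\lambda)$, and similarly for $f_2$. Let $W$ denote a product of non-negative powers of the $\langle z_a\rangle$, which may change from line to line. Since $p$ decays rapidly and $B$ is uniformly invertible,

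$$\mathbf E[WE_\lambda(X-x)]+\mathbf E[WE_\mu(Y-y)]+\mathbf E[WE_\lambda(X-x)E_\mu(Y-y)]\lesssim1, \tag{9}$$

uniformly in $x,y$ and in all positive widths. In other words, integrating over one observation removes the bumps that involve it, at a bounded cost.

**First moments.** For $S\subseteq\{1,2,3,4\}$, let $h_S:=\mathbf E[h\mid z_S]$. If $\chi=f_2(Y_{ab})$ with $a,b\in S$, put $\chi_S:=E_\mu(Y_{ab})$ and $\mu_S:=\mu$. Otherwise put $\chi_S=\mu_S:=1$. Call $S$ *inner* if it contains $\{1,2\}$, and *outer* otherwise. We claim the following bounds, up to constants, where superscripts give the value of the matrix.

$$\begin{array}{c|ccc} & |h_S| & \mathbf E\,W|h_S| & \mathbf E\,W|h_S^B-h_S^I|\\ \hline \text{inner} & W\lambda^{-1}E_\lambda(X_{12})\chi_S & \lambda^{-1} & \lambda^{-1}\delta/\sigma\\ \text{outer} & W\lambda^{-1}\chi_S & 1 & \delta/\sigma\end{array} \tag{10}$$

The pointwise bounds and the inner first moment follow from (9).

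For the inner increment, write $f_1'(x)=\operatorname{sign}(x)f_1'(|x|)$. The function $f_1'(|X_{12}|)\chi$ is Lipschitz in $B$, and differentiating it multiplies its bump bound by at most $W/\sigma$. Integrating along the segment from $I$ to $B$, and using (9), gives the required bound for this part. The sign changes only when $|X_{12}^I|\le\delta|z_1-z_2|$. The indicator of this event is at most $W\delta E_\delta(X_{12}^I)$, and $|f_1'|\lesssim\lambda^{-2}$. By (9), sign changes contribute $O(\delta/\lambda^2)$, which suffices.

For outer $S$, choose $a\in\{1,2\}\setminus S$. Let $\mathbf n$ be the column of $B^{-1}$ satisfying $X(\mathbf n)=1$ and $Y(\mathbf n)=0$. Then $\chi$ is constant as $z_a$ moves in the direction $\mathbf n$, and integration by parts gives

$$\int h\,p(z_a)\,dz_a=\pm\sum_r\mathbf n_r\int f_1(X_{12})\,\chi\ \partial_{z_{ar}}\big[Z_{12}\,p(z_a)\big].$$

Each distributional derivative on the right is a measure in $z_a$ that does not depend on $B$. Its absolute value is at most $W$ times a fixed finite measure with all moments. Hold $z_a$ fixed, and integrate over the other observations using (9). This gives $\mathbf EW|h_S|\lesssim1$. Differentiating $\mathbf n_rf_1(X_{12})\chi$ in $B$ costs a factor $W/\sigma$, so the same argument bounds the increment. This proves (10).

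Taking $S=\emptyset$ gives $|\mathbf Eh|\lesssim1$. By (8), therefore,

$$|\mathbf E\nabla R(B)|\lesssim(m\sigma)^{-1}\le\eta^2. \tag{11}$$

**Second moments.** Multiplying the pointwise and first moment bounds in (10) gives

$$m^{-|S|}\mathbf Eh_S^2\lesssim\nu_S,\qquad m^{-|S|}\mathbf E(h_S^B-h_S^I)^2\lesssim\nu_S\,\delta/\sigma, \tag{12}$$

where $\nu_S:=m^{-|S|}\lambda^{-3}\mu_S^{-1}$ for inner sets, and $\nu_S:=m^{-|S|}\lambda^{-1}\mu_S^{-1}$ for outer sets.

We improve this in one situation, namely case (b) with $\chi=f_2(Y_{12})$ and $S=\{1,2\}$. Since $n=2$, we have $|Z_{12}|\lesssim|X_{12}|+|Y_{12}|$, and hence

$$|h|\lesssim E_\sigma(X_{12})E_\sigma(Y_{12})\le\sigma^{-2}.$$

Thus (12) holds with $\nu_S:=m^{-2}\sigma^{-3}$, and we adopt this value. Inspection of the three cases now shows that

$$\nu_S\le\eta^2\ \text{ for }S\ne\emptyset,\qquad \nu_S\le\eta^4\ \text{ for }|S|\ge2,\ S\ne\{1,2\}. \tag{13}$$

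**Higher moments.** We use the Rosenthal inequality for U-statistics [10, Section 2], in the form obtained after decoupling. If $\psi(z_S)$ has mean zero in each argument separately, then for $q\ge2$,

$$\|U[\psi]\|_{L^q}\le C_{q,|S|}\sum_{S'\subseteq S}m^{|S'|/q-(|S|+|S'|)/2}\,\big\|\mathbf E[\psi^2\mid z_{S'}]^{1/2}\big\|_{L^q}. \tag{14}$$

We apply this to each term of the Hoeffding decomposition

$$h-\mathbf Eh=\sum_{S\ne\emptyset}\pi_Sh,\qquad \pi_Sh:=\sum_{S''\subseteq S}(-1)^{|S\setminus S''|}h_{S''}.$$

By Jensen's inequality, $\pi_Sh$ may be replaced by $h_S$ on the right of (14), at the cost of a constant. The term $S'=\emptyset$ is then controlled by (12).

Suppose $S'\ne\emptyset$. For inner $S$, the function $m^{-|S|}h_S^2$ is at most a constant times $W\nu_SE_\lambda(X_{12})\chi_S$. For outer $S$, it is at most a constant times $W\nu_S\lambda^{-1}\chi_S$. After conditioning on $z_{S'}$, only bumps with both indices in $S'$ remain, and each is at most $1/\sigma$. None remains if $|S'|=1$. In every case we collect at most $|S'|$ factors of $1/\sigma$, so

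$$m^{-|S|-|S'|}\,\mathbf E[h_S^2\mid z_{S'}]\lesssim W\nu_S(m\sigma)^{-|S'|}\le W\eta^4 .$$

These terms contribute $O(m^{4/q}\eta^2)$ to (14), both for $h$ and for $h^B-h^I$. Together with (11)–(13), this proves both bounds of the lemma. ∎

### A.3 Proof of Lemma 3

We keep the notation of Appendix A.2, with $B=I$. By (11), $\mathbf E\zeta=o(\eta)$.

**Diagonal entries.** Here $Z=X$, and $|xf_1'(x)|\lesssim E_\lambda(x)$. By (9), $\mathbf Eh_S^2$ is $O(1)$ for $|S|=1$, and $O(\sigma^{-2})$ otherwise. Hence

$$\operatorname{Var}\zeta_{ii}\lesssim m^{-1}+(m\sigma)^{-2}=o(\eta^2).$$

**Off-diagonal entries.** We may replace $C_2,C_3,C_4$ in (8) by 1 and drop the last two terms, with error $o_P(\eta)$. In case (a), the terms in which $l$ is differentiated have $\lambda=1$. By (12) their variance is $O(1/m)=o(\eta^2)$. What remains of $\zeta_{ij}-\mathbf E\zeta_{ij}$ is $N$ times the sum over $r\ne i$ of

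$$U\big[f'(X_{12})Z_{12}(g_{12}-g_{13}-g_{24}+g_{34})\big],\qquad X=s_i,\quad Z=s_j,\quad Y=s_r .$$

The factor $f'(X_{12})$ has mean zero and is independent of the others. The mean and the projections on $\{3\}$ and $\{4\}$ therefore vanish. By (13), only the projections on subsets of $\{1,2\}$ matter. Thus $\zeta_{ij}=NU[\Psi_{ij}]+o_P(\eta)$, where

$$\Psi_{ij}(s,s'):=f'(s_i-s_i')\,(s_j-s_j')\sum_{r\ne i}\tilde g_r(s_r,s_r').$$

**Variances.** We have $\mathbf E[\Psi_{ij}\mid s]=-F_i(s_i)G_j(s_j)$, where

$$F_i:=f*dp_i,\qquad G_j(y):=\mathbf E[s_j\tilde g_j(y,s_j)].$$

Both factors have mean zero. Up to a uniformly bounded function, $F_i$ is a sum of translates of $f$ weighted by the jump heights. As $f$ is even,

$$\mathbf EF_i^2\sim\frac{\Delta_i^*\|k\|^2}{\bar k^2\sigma}.$$

The functions $G_j$ are uniformly bounded. When $g=f$, they converge almost everywhere to $yp_j(y)-\mathbf E[s_jp_j(s_j)]$. In every case, then, $\mathbf EG_j^2\to\gamma_j$.

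By independence, and because each $\tilde g_r$ has mean zero,

$$\mathbf E\Psi_{ij}^2=\mathbf Ef'(s_i-s_i')^2\ \Big(\mathbf E[(s_j-s_j')^2\tilde g_j^2]+2\operatorname{Var}(s_j)\sum_{r\ne i,j}\mathbf E\tilde g_r^2\Big).$$

The density of $s_i-s_i'$ is bounded and continuous, with value $\|p_i\|^2$ at zero. The first factor is therefore asymptotic to $\|p_i\|^2\|k'\|^2/(\bar k^2\sigma^3)$. The second factor behaves as follows.

- In case (a), it equals $\Gamma_{ij}$.
- In case (b), it tends to $\Gamma_{ij}$, because $\mathbf E[(s_j-s_j')^2f(s_j-s_j')^2]=O(\sigma)$ and $f*p_j\to p_j$ boundedly almost everywhere.
- In case (c), it is asymptotic to $\Gamma_{ij}\|k\|^2/(\bar k^2\sigma)$, because $\mathbf E\tilde g_r^2\sim\|p_r\|^2\|k\|^2/(\bar k^2\sigma)$.

Consequently,

$$\operatorname{Var}U[\Psi_{ij}]\sim\frac4m\mathbf EF_i^2\,\mathbf EG_j^2+\frac2{m^2}\mathbf E\Psi_{ij}^2\sim\Big(\frac{2\Delta_ic_j}{\sigma\bar k}\Big)^2v_{ij}.$$

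**Covariances.** If $\{i,j\}\ne\{i',j'\}$, then $F_iG_j$ and $F_{i'}G_{j'}$ are orthogonal by independence. So are $\Psi_{ij}$ and $\Psi_{i'j'}$, since exchanging $s_r$ with $s_r'$ reverses the sign of $\Psi_{ij}$ when $r\in\{i,j\}$, and leaves it unchanged otherwise.

For the pairs $(i,j)$ and $(j,i)$, we have $\mathbf E[F_iG_jF_jG_i]=O(1)$, since $\mathbf E|F_i|\lesssim1$. We also have $\mathbf E|\Psi_{ij}\Psi_{ji}|\lesssim\sigma^{-2}$, since $|xf'(x)|\lesssim E_\sigma(x)$ and $|\tilde g_r|\lesssim1/\sigma$. Both are of smaller order than the corresponding variances. Hence all correlations tend to zero.

**Normality.** We follow the martingale method of Hall [12], retaining the linear term. By the Cramér-Wold device, it suffices to consider a linear combination $\Psi$ of the $\Psi_{ij}$, with bounded coefficients, for which $\operatorname{Var}(U[\Psi]/\eta)\to1$. Write

$$U[\Psi]/\eta=\sum_a\ell(z_a)+\sum_{a<b}\psi(z_a,z_b),\qquad \ell:=\frac{2\pi_{\{1\}}\Psi}{m\eta},\quad \psi:=\frac{2\pi_{\{1,2\}}\Psi}{m(m-1)\eta}.$$

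Put $\kappa^2:=1/(\sigma^3\omega)$, so that $m\eta\ge\kappa$. From the definition of $\Psi_{ij}$ and (9),

$$|\Psi|\lesssim\frac W{\sigma^2\omega}\le\frac{W\kappa}\sigma,\qquad \mathbf E[W|\Psi|\mid z_1]\lesssim\frac W\sigma,\qquad \mathbf E[W\Psi^2\mid z_1]\lesssim W\kappa^2 .$$

In case (b), the first bound uses $|x|f(x)\lesssim1$. As an integral operator on $L^2(p)$, $\Psi$ has norm $\|\Psi\|_{\rm op}\lesssim1/\sigma$. This follows from Schur's test applied to $\sqrt{p(z_1)}\,\Psi\sqrt{p(z_2)}$, since (9) also holds with $\sqrt p$ in place of $p$.

Together with $\mathbf EF_i^4\lesssim\sigma^{-3}$, these bounds give

$$m\mathbf E\ell^4\lesssim\frac1{m\sigma},\qquad m^2\mathbf E\psi^4\lesssim\frac1{(m\sigma)^2},\qquad m^3\mathbf E\big(\mathbf E[\psi^2\mid z_1]\big)^2\lesssim\frac1m,\qquad m^2\|\psi\|_{\rm op}^2\lesssim\sigma . \tag{15}$$

The variables $D_b:=\ell(z_b)+\sum_{a<b}\psi(z_a,z_b)$ are martingale differences. Conditioning on $z_b$ shows that $\sum_b\mathbf ED_b^4$ is at most a constant times the sum of the first three quantities in (15). It therefore tends to zero.

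The conditional variance of $D_b$ given $z_1,\dots,z_{b-1}$ is

$$\mathbf E\ell^2+\sum_{a<b}\mathbf E_z\big[2\ell(z)\psi(z_a,z)+\psi(z_a,z)^2\big]+2\sum_{a<a'<b}\mathbf E_z[\psi(z_a,z)\psi(z_{a'},z)].$$

The terms in the last sum are mutually orthogonal, and each has second moment at most $\|\psi\|_{\rm op}^2\mathbf E\psi^2$. The sum over $b$ of the conditional variances thus has variance at most a constant times

$$m^3\mathbf E\big(\mathbf E[\psi^2\mid z_1]\big)^2+m^2\|\psi\|_{\rm op}^2\big(m\mathbf E\ell^2+m^2\mathbf E\psi^2\big).$$

The last bracket is bounded, so this tends to zero by (15). The mean of the same sum tends to one.

The sum of a martingale difference array is asymptotically standard normal if its summed conditional variances tend to one in probability and its summed fourth moments tend to zero [13, Corollary 3.1]. Both conditions have been verified, which completes the proof. ∎
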